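# The Cost of Leading an Ad Hoc Teammate in a Random Game: Three Regimes of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

An ad hoc agent can lead a teammate to the best joint action of a repeated cooperative game, but the team loses payoff on the way. This article asks how large that loss is in a typical large game, and how it depends on the teammate's memory. We use the random matrices of Stone, Kaminka, Kraus, Rosenschein and Agmon: one entry of an $n\times n$ matrix equals 1, and the others are independent and uniform on $[0,1]$. The teammate deterministically best-responds to the agent's last $m$ actions, and starts with a memory full of one fixed non-target action.

We prove that the optimal cost is $(\kappa+o(1))\,m\ln n/n$ in probability, where $\kappa$ takes three values. For any fixed $\eta>0$, it is the golden ratio when $m\le n^{1/2-\eta}$, it is $1/\sqrt2$ when $n^{1/2+\eta}\le m\le n^{2/3-\eta}$, and it is $1/2$ for all $m\ge n^{2/3+\eta}$. In the first regime, slowing down the optimal plan for one-step memory is asymptotically optimal. In the other two, the agent does better by occasionally playing actions with much worse payoffs.

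*Keywords:* ad hoc teamwork, random games, bounded memory, best response, first-passage percolation

## 1. Introduction

Suppose that a new robot joins an old one on a long mission. The two cannot exchange messages. The old robot remembers what its partner did over the last $m$ days, and does whatever would have worked best over that period. The new robot knows of a better division of labor and can steer the team there through its own choices. How much should the team expect to lose during the transition? If the old robot's memory were a thousand times longer, would the loss be a thousand times larger?

Stone et al. [1], extending [2], formalize this situation as *leading* a teammate in a repeated matrix game. They find optimal action sequences in polynomial time when $m=1$, and show that the problem is NP-hard when $m$ is part of the input. They also tabulate the lengths of optimal sequences in random matrices of size up to $10\times10$.

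This article determines the *cost* of leading in those random matrices as their size grows. A longer memory makes the teammate slower to react. It also gives the agent finer control, because the agent can compose the contents of that memory. We find that this control improves in two jumps.

1) *Short memory.* Below $m\approx n^{1/2}$, the agent essentially can only fill the memory with one action and accept the best response to it. The cost is asymptotic to $\frac{1+\sqrt5}{2}\,m\ln n/n$.

2) *Intermediate memory.* Between $n^{1/2}$ and $n^{2/3}$, a few plays of a suitably bad action move the teammate to a response that it would otherwise reject. The constant falls to $1/\sqrt2$.

3) *Long memory.* Above $n^{2/3}$, the agent can also use a loss suffered at one stage to pay for a later stage. The constant falls to $1/2$, and no further increase in memory lowers it.

Section 2 states these results precisely and proves them, with two probabilistic lemmas deferred to the appendices. Section 3 discusses related work, and Section 4 concludes.

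### 1.1. Problem Scope and Motivation

As in [1], we control *Agent A*, which knows the payoff matrix, and the behavior of *Agent B* is fixed and known. We consider only a deterministic teammate ($\epsilon=0$ in the notation of [1]) that has previously seen Agent A repeat one fixed action.

Random matrices show what leading requires when the game was not designed to be difficult. Stone et al. ask for heuristics that avoid the exponential dependence of their algorithm on $m$. Our results give such a heuristic a guarantee on random matrices, and identify the memory scale at which better strategies appear.

## 2. Leading a Teammate: Large Random Games

### 2.1. Formalism

Agent A chooses rows and Agent B chooses columns of an $n\times n$ common payoff matrix $M$. One entry is $M[a_*,b_*]=1$, and the others are independent and uniform on $[0,1]$. Up to scaling, this is the model of [1, Section 2.3]. We work with the *weights*
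$$w(a,b)=n\,(1-M[a,b]),$$
which are uniform on $[0,n]$ except that $w(a_*,b_*)=0$.

Fix a row $a_0\ne a_*$. Agent A plays $x_1,x_2,\dots$, and we set $x_t=a_0$ for $t\le0$. The *window* at time $t$ is $(x_{t-m},\dots,x_{t-1})$. Agent B plays the column $y_t$ of least *score*
$$\ell_t(b)=\sum_{j=1}^m w(x_{t-j},b).$$
Ties have probability zero. Let $V_t=\ell_t(y_t)$. Let $BR(a)$ be the column of least weight in row $a$, and let $v_0=w(a_0,BR(a_0))$. Note that $v_0$ is bounded in probability.

A *leading sequence* has $x_t=a_*$ for all large $t$, so that the team eventually plays $(a_*,b_*)$ forever. Its weight is $W=\sum_{t\ge1}w(x_t,y_t)$. Let $W_m$ be the least weight of a leading sequence. The *cost of leading* is $C_m=W_m/n$, the total payoff lost in comparison with always playing $(a_*,b_*)$. The cost in [1] also includes an initial joint action. Including $(a_0,BR(a_0))$ adds $v_0/n$ and changes none of our limits.

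For an example of what memory makes possible, consider the following weights.

| $w$ | $b_0$ | $b_1$ | $b_*$ |
|---|---|---|---|
| $a_0$ | 1 | 1000 | 1000 |
| $a_1$ | 1 | 2 | 1000 |
| $h$ | 12 | 1 | 1000 |
| $a_*$ | 1000 | 1 | 0 |

When $m=1$, row $a_1$ is useless because $BR(a_1)=b_0$. Agent A plays $h$ and then $a_*$, for a weight of 13. When $m=10$, repeating each of these actions ten times has weight 130. Agent A can instead play $a_1$ nine times and $h$ once. The scores of $b_0$ and $b_1$ are then 21 and 19, so Agent B moves to $b_1$. Continuing with $a_*$ gives a total weight of only 31.

Define
$$\kappa_1=\frac{1+\sqrt5}{2},\qquad \kappa_2=\frac1{\sqrt2},\qquad \kappa_3=\frac12 .$$

**Theorem 2.1.** *Fix $\eta>0$ and let $m=m(n)$. In the model above, as $n\to\infty$,*
$$\frac{n\,C_m}{m\ln n}\ \longrightarrow\ \begin{cases}\kappa_1&\text{if } m\le n^{1/2-\eta},\\ \kappa_2&\text{if } n^{1/2+\eta}\le m\le n^{2/3-\eta},\\ \kappa_3&\text{if } m\ge n^{2/3+\eta},\end{cases}$$
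*in probability.*

Throughout, "whp" means with probability tending to 1, and $n$ is assumed large. We use the scales
$$\delta=1/\ln n,\qquad \omega=\lfloor\ln\ln n\rfloor,\qquad T=(\ln n)^2,\qquad N=n^{0.9}.$$
A row is *light* on a column if their weight is at most $T$. By Chernoff's bound, whp every row and column has at most $2T$ light entries.

### 2.2. Bounds for Every Memory Size

We begin with two facts that use no randomness.

**Lemma 2.2.**

*(a) $V_{t+1}\le \ell_{t+1}(y_t)=V_t+w(x_t,y_t)-w(x_{t-m},y_t)$.*

*(b) If the window at time $t$ contains no rows other than $a$ and $a'$, then $w(a',y_t)\le w(a',BR(a))$.*

*Proof.* Part (a) follows from the definitions. In (b), if $a'$ is absent then $y_t=BR(a)$. Otherwise, combine $\ell_t(y_t)\le\ell_t(BR(a))$ with $w(a,y_t)\ge w(a,BR(a))$. □

Regard $w$ as a system of edge lengths on the complete bipartite graph of rows and columns. Let $\Delta$ be the distance from $a_0$ to $b_*$.

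**Theorem 2.3.** *For every matrix with a unique optimal entry and no ties in Agent B's choices, and for every $m$,*
$$\tfrac m2(\Delta-v_0)\ \le\ W_m\ \le\ m\,W_1 .$$

*Proof.* For the upper bound, take an optimal sequence for memory 1, repeat each action $m$ times, and apply Lemma 2.2(b).

For the lower bound, take a leading sequence of weight $W$. We have $V_1=mv_0$, and $V_t=0$ for large $t$. Summing Lemma 2.2(a) gives
$$\sum_{t\ge1}w(x_{t-m},y_t)\le W+mv_0 .$$
For each $j\in\{1,\dots,m\}$, the sequence $x_{j-m},y_j,x_j,y_{j+m},x_{j+m},\dots$ is a walk that starts at $a_0$ and reaches $b_*$. The total length of these $m$ walks is $W+\sum_{t\ge1}w(x_{t-m},y_t)$. Hence $m\Delta\le2W+mv_0$. □

**Corollary 2.4.** *For every $\varepsilon>0$, whp $W_m\ge(\frac12-\varepsilon)\,m\ln n$ for all $m$.*

*Proof.* Stop a shortest path from $a_0$ when it first meets $\{a_*,b_*\}$. There are at most $n^{j-1}$ such paths with $j$ edges. Each has length at most $x$ with probability at most $(x/n)^j/j!$. Thus $\Pr[\Delta\le x]\le e^x/n$. Take $x=(1-\varepsilon)\ln n$ and apply Theorem 2.3. □

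### 2.3. Finding Cheap Sequences

#### 2.3.1. Routes

A *route* is a sequence of distinct rows $\rho_i$ and distinct columns $\gamma_i$,
$$\rho_0=a_0,\ \gamma_0=BR(a_0),\ \rho_1,\ \gamma_1,\ \dots,\ \rho_k=a_*,\ \gamma_k=b_* .$$
In step $i$, Agent A will use $\rho_i$ to move Agent B from $\gamma_{i-1}$ to $\gamma_i$. For this and any other alternating sequence, write
$$u_i=w(\rho_i,\gamma_{i-1}),\qquad v_i=w(\rho_i,\gamma_i)\qquad(i\ge1).$$
The three regimes correspond to three prices for a route:
$$F_1=\sum_{i=1}^k u_i,\qquad F_2=\sum_{i=1}^k\max(u_i,v_i),\qquad F_3=\max_{0\le j\le k}\Big(\sum_{i=1}^{j}v_i+\sum_{i=j+1}^{k}u_i\Big).$$
The price $F_1$ applies only if $\gamma_i=BR(\rho_i)$ for all $i$, in which case it equals $F_2$. Otherwise we set $F_1=\infty$.

To see where $\kappa_1$ and $\kappa_2$ come from, define two measures on $(0,\infty)^2$:
$$\nu_1=e^{-v}\,\mathbf 1_{v<u}\,du\,dv,\qquad \nu_2=du\,dv .$$
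They describe the expected number of steps with weights $(u,v)$ out of a column, with and without the requirement that the step end at a best response. Put $\psi_d(\lambda)=\int e^{-\lambda\max(u,v)}\,d\nu_d$. Then
$$\psi_1(\lambda)=\frac1{\lambda(\lambda+1)},\qquad \psi_2(\lambda)=\frac2{\lambda^2},\qquad \psi_d(1/\kappa_d)=1\quad(d=1,2). \tag{1}$$

Call a route *separated* if $w(\rho_{i-1},\gamma_i)\ge N$ for $1\le i\le k$, and $w(\rho_i,\gamma_{i-2})\ge N$ for $2\le i\le k$. Fix in advance a set of $\lfloor n/T\rfloor$ *reserved* rows that contains neither $a_0$ nor $a_*$.

**Lemma 2.5.** *Fix $d\in\{1,2,3\}$ and $\varepsilon>0$. Whp there is a separated route that uses no reserved row, has $k=O(\ln n)$ steps, has $v_0$ and all $u_i,v_i$ at most $\omega$, and satisfies $F_d\le(\kappa_d+\varepsilon)\ln n$.*

The proof is in Appendix A. Since $W_1\le F_1$ for every route, Theorem 2.3 shows that whp
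$$W_m\le(\kappa_1+\varepsilon)\,m\ln n\quad\text{for all }m. \tag{2}$$

#### 2.3.2. Longer Teammate Memory

To attain $F_2$ or $F_3$, Agent A needs *helper* rows like $h$ in the example. It can afford to play a helper whose relevant weights are somewhat smaller than $m$. Rows with such weights on $d$ prescribed columns exist once $n(m/n)^d$ is large. The cases $d=2$ and $d=3$ give the two thresholds.

**Theorem 2.6.** *Let $d\in\{2,3\}$, fix $\eta,\varepsilon>0$, and let $m\ge n^{1-1/d+\eta}$. Then whp $W_m\le(\kappa_d+\varepsilon)\,m\ln n$.*

*Proof.* We may assume $\eta,\varepsilon\le0.1$. Choose a route as in Lemma 2.5, with $\varepsilon/2$ in place of $\varepsilon$, by looking only at unreserved rows. We construct a leading sequence of weight at most $m(F_d+O(1))$.

**Payments and credits.** We choose $p_i,z_i\in[0,\ln n]$ for $1\le i<k$, with $z_0=0$, such that
$$z_{i-1}+u_i+p_i\ \ge\ v_i+z_i,\qquad \sum_{i=1}^k u_i+\sum_{i=1}^{k-1}p_i=F_d. \tag{3}$$
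Here $p_i$ is an extra payment at step $i$, and $z_i$ is credit carried to the next step.

- For $d=2$, take $p_i=\max(v_i-u_i,0)$ and $z_i=0$. Recall that $v_k=0$.
- For $d=3$, take $p_1=\max_{0\le j\le k}\sum_{i=1}^j(v_i-u_i)$, $p_i=0$ for $i>1$, and $z_i=p_1+\sum_{j=1}^i(u_j-v_j)$. Then $0\le z_i\le F_3$.

**Helpers.** Let $q=\lfloor m/n^{1-1/d+\eta/2}\rfloor$ and $s=m/q$. Then $q\to\infty$ and $n^{1-1/d+\eta/2}\le s\le n^{3/4}$. Call a column a *rival* if some $\rho_i$ is light on it. Whp there are $O((\ln n)^3)$ rivals, and they include every $\gamma_i$.

For $0\le i<k$, choose a reserved row $h_i$ such that:

- $w(h_i,\gamma_{i-1})/s\in[p_i+3\delta,\ p_i+4\delta]$, if $i\ge1$;
- $w(h_i,\gamma_i)/s\in[z_i,\ z_i+\delta]$;
- $w(h_i,\gamma_{i+1})/s\in[0,\delta]$, if $d=3$;
- $w(h_i,b)\ge N$ for every other rival $b$.

The reserved rows qualify as $h_i$ independently, each with probability at least $\frac12(\delta s/n)^d\ge\frac12\delta^dn^{-1+\eta}$. Hence whp all $k$ helpers exist.

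**The sequence.** In stage 0, Agent A plays $h_0$ for $q$ steps. In stage $i$, for $1\le i<k$, it plays $\rho_i$ for $m-(d-1)q$ steps and then $h_i$ for $q$ steps. In stage $k$ it plays $a_*$ for $m$ steps. After that it continues with $a_*$ at no cost.

With exponents denoting repetition, the window immediately after stage $i$, for $1\le i<k$, is
$$\rho_i^{\,m-q}\,h_i^{\,q}\quad(d=2),\qquad\qquad h_{i-1}^{\,q}\,\rho_i^{\,m-2q}\,h_i^{\,q}\quad(d=3). \tag{4}$$
By (3) and the choice of helpers, this window satisfies
$$\ell(\gamma_{i-1})-\ell(\gamma_i)\ \ge\ m\delta-2q\omega\ >\ 0. \tag{5}$$

**Agent B's responses.** Consider a time in stage $i$, where $1\le i\le k$. The window contains only $\rho_{i-1}$, $\rho_i$, and at most $q$ copies each of $h_{i-1}$, $h_i$ and, if $d=3$, $h_{i-2}$ (omitting any undefined helper). Thus $\gamma_{i-1}$ has score at most $3m\ln n$, and so $V_t\le3m\ln n$. This has two consequences.

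First, any row that fills a third of the window is light on $y_t$. One of $\rho_{i-1},\rho_i$ does so, and therefore $y_t$ is a rival.

Second, put $j_0=\lfloor 3m\ln n/N\rfloor+1$, so that $j_0\le q/2$. If the window contains $j_0$ copies of a row with weight at least $N$ on $b$, then $y_t\ne b$. We say that the row *blocks* $b$.

During the first $m-q$ steps of stage $i$, the window contains $q$ copies of $h_{i-1}$. If $i<k$ and $d=3$, these steps are the whole stage. If $i<k$ and $d=2$, then in the remaining steps one of $h_{i-1},h_i$ has at least $q/2$ copies. In all these cases, blocking gives $y_t\in\{\gamma_{i-2},\gamma_{i-1},\gamma_i\}$, where $\gamma_{i-2}$ is absent if $i=1$.

*Agent B never plays $\gamma_{i-2}$ in stage $i$.* By (5), the difference $\ell_t(\gamma_{i-2})-\ell_t(\gamma_{i-1})$ is positive when the stage begins. In each of the first $q$ steps, adding $\rho_i$ raises it by at least $N-\omega$. The forgotten row is $\rho_{i-1}$ if $d=2$ and $h_{i-2}$ if $d=3$, and forgetting it lowers the difference by at most $2s\ln n=o(N)$. So the difference stays positive. After those steps, $\rho_i$ blocks $\gamma_{i-2}$.

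*If $i<k$, Agent B can play $\gamma_i$ only in the last $j_0-1$ steps of stage $i$.* At any earlier step, the window contains the $j_0$ actions that immediately precede the window (4). They are copies of $h_{i-1}$ if $d=2$ and of $\rho_{i-1}$ if $d=3$. In either case they block $\gamma_i$.

**The weight.** Stage 0 has weight at most $m\delta$, by Lemma 2.2(b).

For $1\le i<k$, the plays against $\gamma_{i-1}$ have total weight at most $m(u_i+p_i+4\delta)$. The plays against $\gamma_i$ all use $h_i$, and have total weight at most $(3m\ln n/N)(2s\ln n)\le m\delta$.

In the first $m-q$ steps of stage $k$, Agent B plays $\gamma_{k-1}$ or $b_*$, at weight at most $u_k$ per step. In the last $q$ steps, $a_*$ fills at least a third of the window, so their total weight is at most $qT\le m\delta$.

By (3), the whole sequence has weight at most $m(F_d+5\delta(k+1))=m(F_d+O(1))$. □

### 2.4. No Cheaper Sequences Exist

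It remains to prove the lower bounds in the first two regimes. They must cover every action sequence, including those that mix many rows or return to earlier columns. In this section,
$$d\in\{1,2\},\qquad m\le n^{d/(d+1)-\eta}.$$

Let $G$ be the bipartite graph of light entries outside column $b_*$. Distances in $G$ count edges. A row is *moderate* on a column if their weight is at most $mT$. A column $b$ of $G$ is *defective* if either of the following holds:

- $b$ lies on a 4-cycle of $G$;
- $b$ belongs to a set of $d+1$ columns, pairwise within distance 4, such that some row is moderate on all of them but is not light on $b$.

A row is *clean* if no defective column lies within distance 3 of it. Informally, no helper is available near a clean row. Let $R=\lceil(\ln\ln n)^2\rceil$.

**Lemma 2.7.** *There is a constant $D=D(\eta)$ such that whp, for all $k$, every path of $G$ with $k$ rows has at most $D(1+k/R)$ rows that are not clean.*

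The proof is in Appendix B. The next lemma is deterministic.

**Lemma 2.8.** *Suppose that $v_0\le\ln n$, that $w(a_0,b_*)>T$, and that some leading sequence has weight $W\le2m\ln n$. Then there are a simple path $\gamma_0,\rho_1,\gamma_1,\dots,\rho_k,\gamma_k$ in $G$, with $k\ge0$, and a row $r$ such that:*

*(i) the rows $a_0,\rho_1,\dots,\rho_k,r$ are distinct, $a_0$ is light on $\gamma_0$, and $r$ is light on $\gamma_k$ and $b_*$;*

*(ii) $\displaystyle\sum_{i:\ \rho_i\text{ clean}}\max(u_i,v_i)\le\frac{W/m+v_0}{1-6\delta}$;*

*(iii) if $d=1$, then $\gamma_i=BR(\rho_i)$ whenever $\rho_i$ is clean.*

*Proof.* Set $y_t=BR(a_0)$ for $1-m\le t\le0$. Including these steps raises the total weight to $W+mv_0\le3m\ln n$.

Call $t$ a *switch* if $y_t\ne y_{t-1}$. At a switch, Lemma 2.2(a) gives
$$\ell_t(y_t)\le\ell_t(y_{t-1})\le W+mv_0\le3m\ln n .$$
Thus every row of the window is moderate on both columns. Moreover, at least $(1-6\delta)m$ places of the window hold rows that are light on both. Choose one such row as the *bridge* of the switch.

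The hypotheses imply $BR(a_0)\ne b_*$. Let $r$ be the bridge of the first switch to $b_*$. Then $r\ne a_0$. From now on we consider only earlier switches. If a column of such a switch is not defective, its bridge is the only row light on both columns, and so fills at least $(1-6\delta)m$ places.

Divide these switches into maximal consecutive runs with the same bridge. Let run $j$ have bridge $\rho_j$, first switch $\sigma_j$ and last switch $\tau_j$. Put $\tau_0=1-m$ and $\gamma_j=y_{\tau_j}$. Then $\gamma_0,\rho_1,\gamma_1,\dots$ is a walk in $G$, and Agent B plays $\gamma_{j-1}$ throughout $[\tau_{j-1},\sigma_j)$. Charge to run $j$ the weight
$$c_j=\sum_{\tau_{j-1}\le t<\tau_j}w(x_t,y_t).$$
The charges sum to at most $W+mv_0$.

Suppose that $\rho_j$ is clean. We claim that $\sigma_j-\tau_{j-1}\ge m$. This is clear for $j=1$. If it fails for some $j>1$, then the row $h=x_{\tau_{j-1}-1}$ belongs to the windows at both $\tau_{j-1}$ and $\sigma_j$. Hence $h$ is moderate on
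$$y_{\tau_{j-1}-1},\qquad\gamma_{j-1},\qquad y_{\sigma_j}.$$
These columns are pairwise within distance 4. Each is within distance 3 of $\rho_j$, so none is defective. They are distinct, because equality of the first and third would give a 4-cycle through $\rho_{j-1}$ and $\rho_j$. Since $d+1\le3$, the row $h$ must be light on all three. Uniqueness of bridges then gives $\rho_{j-1}=h=\rho_j$, a contradiction.

By the claim, the whole window at time $\sigma_j$ was played against $\gamma_{j-1}$ during $[\tau_{j-1},\sigma_j)$. Therefore
$$(1-6\delta)\,m\,u_j\ \le\ \ell_{\sigma_j}(\gamma_{j-1})\ \le\sum_{\tau_{j-1}\le t<\sigma_j}w(x_t,y_t).$$
Using $V_{\sigma_j}\le\ell_{\sigma_j}(\gamma_{j-1})$ and Lemma 2.2(a), we also get
$$(1-6\delta)\,m\,v_j\ \le\ V_{\tau_j}\ \le\ V_{\sigma_j}+\sum_{\sigma_j\le t<\tau_j}w(x_t,y_t)\ \le\ c_j .$$
Thus $(1-6\delta)\,m\max(u_j,v_j)\le c_j$, and the walk satisfies (ii).

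If $d=1$, every row in the window at $\tau_j$ is moderate on two non-defective columns at distance 2. It is therefore light on both, and equals $\rho_j$. This proves (iii) for the walk.

It remains to remove repetitions. If $\gamma_i=\gamma_j$ with $i<j$, delete steps $i+1,\dots,j$. If $\rho_i=\rho_j$ with $i<j$, replace steps $i,\dots,j$ by the single step $\gamma_{i-1},\rho_i,\gamma_j$. Both operations preserve the endpoints and (iii). They preserve (ii) because $\max(u_i,v_j)\le\max(u_i,v_i)+\max(u_j,v_j)$. Repeating them yields a simple path. Finally, if $a_0$ is on the path, keep only the part after it. If $r$ is on what remains, keep only the part before it. This gives (i). □

**Theorem 2.9.** *Let $d\in\{1,2\}$, fix $\eta,\varepsilon>0$, and let $m\le n^{d/(d+1)-\eta}$. Then whp $W_m\ge(\kappa_d-\varepsilon)\,m\ln n$.*

*Proof.* Put $x=(\kappa_d-\varepsilon/2)\ln n$. Suppose that the bound fails. Outside an event of probability $o(1)$, Lemmas 2.7 and 2.8 give a path satisfying (i) and a set $E$ of at most $D(1+k/R)$ of its steps such that
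$$\sum_{i\notin E}\max(u_i,v_i)\le x .$$
If $d=1$, each step outside $E$ also ends at the minimum of its row among the columns other than $b_*$. We bound the expected number of such configurations.

Fix $\lambda>0$. For a specified step outside $E$, write the expectation of $e^{-\lambda\max(u_i,v_i)}$, restricted when $d=1$ to the row-minimum event, as $\psi_{d,n}(\lambda)/n^2$. By dominated convergence, $\psi_{d,n}(\lambda)\to\psi_d(\lambda)$. For example,
$$\psi_{1,n}(\lambda)=\iint_{0<v<u<n}e^{-\lambda u}(1-v/n)^{n-3}\,du\,dv .$$

There are at most $n^{2k+1}$ paths with $k$ steps. A step in $E$ lies in $G$ with probability $(T/n)^2$. Row $a_0$ is light on $\gamma_0$ with probability $T/n$. The expected number of choices for $r$ is at most $n(T/n)^2+T/n\le2T^2/n$, where the second term accounts for $r=a_*$. All these conditions concern different rows, so they are independent. By the exponential Markov inequality, the expected count for given $k$ and $E$ is at most
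$$\frac{2T^3}{n}\,e^{\lambda x}\,\psi_{d,n}(\lambda)^{k-|E|}\,T^{2|E|}. \tag{6}$$

Multiply (6) by $T^{3(D(1+k/R)-|E|)}$, which is at least 1 for every permitted $E$. Summing over all $E$ and $k$ gives the bound
$$\frac{2T^{3+3D}}{n}\,e^{\lambda x}\sum_{k\ge0}\Big[T^{3D/R}\big(\psi_{d,n}(\lambda)+1/T\big)\Big]^k .$$
Choose $\lambda>1/\kappa_d$ with $\lambda(\kappa_d-\varepsilon/2)<1$. By (1), $\psi_d(\lambda)<1$. Since $T^{3D/R}\to1$, the series is bounded and the whole expression tends to zero. □

*Proof of Theorem 2.1.* The upper bounds are (2) and Theorem 2.6. The lower bounds are Theorem 2.9 and Corollary 2.4. □

### 2.5. The Plan for One-Step Memory

The optimal sequence for $m=1$ can be computed in time $O(n^3)$ [1, Section 2.2.1]. It provides a heuristic for every memory size.

**Corollary 2.10.** *Repeat each action of the optimal sequence for memory 1 exactly $m$ times. For fixed $\eta,\varepsilon>0$, whp the resulting cost is at most $(1+\varepsilon)C_m$ if $m\le n^{1/2-\eta}$, and at most $(1+\sqrt5+\varepsilon)C_m$ for any $m$.*

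*Proof.* The weight is at most $mW_1$, by the proof of Theorem 2.3. Apply (2) with $m=1$, together with Theorem 2.9 or Corollary 2.4. □

We can also determine the length of this sequence, that is, the number of joint actions before $(a_*,b_*)$ is reached. Its worst-case length is $n$ [1, Theorems 2.1 and 2.2], but Stone et al. observe much shorter sequences in random matrices.

**Theorem 2.11.** *For $m=1$, the length of the optimal sequence from the fixed row $a_0$, divided by $\ln n$, converges in probability to $\alpha=(5+\sqrt5)/10$.*

*Proof.* An optimal sequence repeats no column before reaching $b_*$, since deleting the loop would reduce its weight. Let those columns be $\gamma_0,\dots,\gamma_k$. The length is $k+O(1)$.

Fix a small $\xi>0$. Whp $W_1\le x:=(\kappa_1+\xi^2)\ln n$ and $v_0\le T$. The sequence is then one of the configurations counted in (6), with $d=1$ and $E=\emptyset$. Its rows are distinct because their best responses are.

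By (1), $\ln\psi_1(1/\kappa_1\pm\xi)=\mp\sqrt5\,\xi+O(\xi^2)$. Also $\alpha\sqrt5=\kappa_1$. Sum (6) over $k\ge(\alpha+\varepsilon)\ln n$ with $\lambda=1/\kappa_1+\xi$, and over $k\le(\alpha-\varepsilon)\ln n$ with $\lambda=1/\kappa_1-\xi$. Each sum is at most $n^{-\sqrt5\,\varepsilon\xi+O(\xi^2)+o(1)}$, which tends to zero when $\xi$ is small enough. □

### 2.6. Random Game Summary

| Teammate memory | Limit of $nC_m/(m\ln n)$ | Asymptotically optimal way to lead |
|---|---|---|
| $m\le n^{1/2-\eta}$ | $(1+\sqrt5)/2\approx1.618$ | Repeat each action $m$ times |
| $n^{1/2+\eta}\le m\le n^{2/3-\eta}$ | $1/\sqrt2\approx0.707$ | Use helpers tuned to two columns |
| $m\ge n^{2/3+\eta}$ | $1/2$ | Use helpers tuned to three columns, carrying credit between steps |

## 3. Related Work

The closest work is that of Stone et al. [1, 2], to whom the leading problem and the random model are due. Their treatment of random matrices is experimental and concerns sequence lengths for $m=1$ and $m=3$. Later studies consider several teammates [3], uncertain teammate models [4], and unknown Markovian teammates [5].

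### 3.1. Playing with Best-Response Learners

Assos, Dagan and Daskalakis [6] prove that optimizing against a best-response learner is hard in general-sum games. Ahmadi et al. [7] give algorithms and hardness results for count-based learners. Their algorithms cover learners with limited memory, and they also report experiments on random games.

Uncontrolled best-response dynamics in random potential and common-interest games are analyzed in [8, 9, 10, 11]. In those models every player is myopic, whereas here one player plans an entire sequence against a teammate with a growing memory. We know of no earlier asymptotic formula for the cost of leading in a random game, even for $m=1$. The telescoping use of Lemma 2.2(a) is a sliding-window relative of standard follow-the-leader arguments [12].

### 3.2. Shortest Paths with Random Weights

Janson [13] shows that two fixed vertices of a complete graph with uniform edge weights are at distance asymptotic to $\ln n/n$. The estimate for $\Delta$ in Corollary 2.4 is the usual lower bound of this type. Equation (1) is a Malthusian equation of the kind familiar in first-passage percolation [14]. First and second moments of path counts, which we use in Theorem 2.9 and Appendix A, are also an established method [15]. The expression $F_3$ is the makespan of a two-machine flow shop, as in Johnson [16].

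These results do not determine $C_m$, which is a distance in a graph of $n^m$ windows with strongly dependent weights. The main contribution here is to identify, with matching bounds, the three path problems to which that distance reduces.

## 4. Summary and Discussion

For uniform random payoffs and a deterministic best-response teammate with a constant initial history, we determined the first-order cost of leading at every memory size away from two critical exponents. The cost per unit of memory falls by a total factor of $1+\sqrt5$, in two jumps. Each jump occurs when the matrix begins to contain affordable actions that control the teammate's scores on one more column. Control over three columns already attains, to first order, the lower bound that holds for every memory size.

Several questions remain open. When $m=n^{1/2+o(1)}$ or $m=n^{2/3+o(1)}$, our bounds only place the normalized cost between the two neighboring constants. Theorem 2.11 concerns a fixed start, while the statistic tabulated in [1] is the maximum length over all starts. The analogous maximum for complete graphs is studied in [17]. Finally, we have not treated teammates that act with some randomness, for which the average payoff of each row also matters.

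## Appendix A. Proof of Lemma 2.5

**Blocks.** A *block* is a path of $K$ steps, and so has $2K$ edges. For $d=1,2$, it is *good* if $\sum\max(u_i,v_i)\le H$ and, when $d=1$, each step ends at the best response to its row. For $d=3$, it is good if $\sum u_i\le H$ and $\sum v_i\le H$. Put $\nu_3=\nu_2$, and let $\mu$ be the $\nu_d^{\otimes K}$-measure of the weight vectors that satisfy the relevant inequalities.

We can choose constants $K,H\ge1$ with $\mu>1$ and $H/\ln\mu<\kappa_d+\varepsilon$.

- For $d=3$, take $H=K$ large. Then $\mu=(K^K/K!)^2=e^{2K-o(K)}$.
- For $d=1,2$, equation (1) says that $e^{-\max(u,v)/\kappa_d}\,\nu_d$ is a probability measure. Let $g$ be the mean of $\max(u,v)$ under it. Take $\xi>0$ small, $K$ large, and $H=(g+\xi)K$. The weak law of large numbers gives $\mu\ge\frac12e^{(g-\xi)K/\kappa_d}$.

Choose $\zeta>0$ with $(1+\zeta)H/\ln\mu<\kappa_d+\varepsilon$. Put $J=\lceil(1+\zeta)\ln n/\ln\mu\rceil$ and $L=2KJ$.

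**The ends of the route.** Discard the reserved rows. Reveal rows $a_0$ and $a_*$, and then column $\gamma_0=BR(a_0)$. Whp $\gamma_0\ne b_*$ and $v_0\le\omega$. Call any other row $r$ an *entry row* if $\sqrt\omega<w(r,\gamma_0)\le\omega$, and reveal the entry rows.

Whp there are $(1+o(1))\omega$ entry rows. The minimum of each outside column $\gamma_0$ exceeds $\sqrt\omega$ with probability at most $e^{-\sqrt\omega/2}$. The locations of these minima are independent and uniform. Row $a_*$ whp has $(1+o(1))\omega$ weights that are at most $\omega$. Hence, with $\omega_1=\lfloor\omega/2\rfloor$, whp there are disjoint sets $X,Y$ of $\omega_1$ columns each, avoiding $\gamma_0$ and $b_*$, such that:

- each $b\in X$ is the best response to an entry row and has $w(a_0,b)\ge N$;
- each $b\in Y$ has $w(a_*,b)\le\omega$.

Call a row other than $a_0,a_*$ *free* if its weight on $\gamma_0$ is at least $N$. Call a column outside $X\cup Y\cup\{\gamma_0,b_*\}$ *free* if $a_*$ and all entry rows have weight at least $N$ on it. Whp there are $n(1-O(1/T))$ free rows and $n(1-O(1/T))$ free columns. Condition on revealed data with these properties. The entries of free rows outside column $\gamma_0$ remain independent and uniform.

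**First moment.** A *candidate* is a simple path of $L$ edges from $X$ to $Y$ whose interior vertices are free. It is good if its $J$ consecutive blocks are good. Let $Z$ count the good candidates. Each block is good with probability $\mu_nn^{-2K}$, where $\mu_n\to\mu$, and different blocks depend on different rows. Since $L=O(\ln n)=o(T)$,
$$\mathbb EZ=(1+o(1))\,\omega_1^2\,\mu_n^J/n\ \to\ \infty .$$

**Second moment.** Condition on a candidate $P$ being good, and on its edge weights. The remaining unrevealed entries of free rows are independent. Each is uniform on $[0,n]$ or, when $d=1$ and its row lies on $P$, on an interval $[v,n]$. So each is at most $x$ with probability at most $x/n$.

Let $Q\ne P$ be a candidate. The common vertices and edges of $P$ and $Q$ form disjoint segments, some of which may be single vertices. Suppose that $i\in\{0,1,2\}$ segments contain an endpoint of $Q$, that there are $s$ other segments, and that there are $e$ common edges.

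An initial or final segment is determined by its length. Each other segment is determined by its length, its direction, and its positions in $P$ and $Q$, giving at most $2(L+1)^3$ choices. Given these data, there are at most $\omega_1^{2-i}n^{L-1-e-s}$ choices for $Q$.

Let $c$ blocks of $Q$ have all their edges in $P$. At most $2(s+i)$ further blocks contain a row of $P$, because each segment partly covers at most two blocks. In those blocks we require only that each edge outside $P$ have weight at most $H$. The blocks with no row of $P$ are good independently, with their usual probability. Since $\mu_n>1$, the conditional probability that $Q$ is good is at most
$$n^{-(L-e)}\,\mu_n^{J-c}\,H^{4K(s+i)} .$$

An initial or final segment with $l$ edges contributes $\lfloor l/(2K)\rfloor$ to $c$. Summing over all intersection patterns gives
$$\frac{\mathbb E[Z\mid P\text{ good}]-1}{\mathbb EZ}\le(1+o(1))\Big(1+\frac{H^{4K}}{\omega_1}\sum_{l\ge0}\mu_n^{-\lfloor l/(2K)\rfloor}\Big)^2\sum_{s\ge0}\Big(\frac{2(L+1)^3H^{4K}}{n}\Big)^s=1+o(1).$$
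Thus $\mathbb EZ^2\le(1+o(1))(\mathbb EZ)^2$. By Chebyshev's inequality, whp $Z\ge\frac12\mathbb EZ$.

**Completing the route.** Extend each good candidate by $a_0$, $\gamma_0$ and a corresponding entry row at the front, and by $a_*,b_*$ at the back. The result is a route with $KJ+2$ steps, with all edge weights at most $\omega$, and with
$$F_d\le(J+1)H+2\omega\le(\kappa_d+\varepsilon)\ln n .$$
For $d=3$, the extra $H$ covers the one block that may be split by the index $j$ in the definition of $F_3$.

The separation conditions involving $a_0$, $a_*$, the entry row or $\gamma_0$ hold by construction. Given that the candidate is good, each of the other $O(\ln n)$ conditions fails with probability at most $N/n$. The expected number of good candidates whose route is not separated is therefore $o(\mathbb EZ)$. By Markov's inequality, whp some good candidate gives a separated route. □

## Appendix B. Proof of Lemma 2.7

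Put $R'=2R+7$. A *ball* is the subgraph of $G$ induced by the vertices within distance $R'$ of a row. Whp all degrees are at most $2T$, so every ball has $n^{o(1)}$ vertices.

The expected number of subgraphs with $j\le4R'+1$ vertices and $j+1$ edges is at most
$$\sum_{j\le4R'+1}(2n)^j\,j^{2(j+1)}\,(T/n)^{j+1}=n^{-1+o(1)} .$$
Two edges outside a breadth-first spanning tree of a ball would produce such a subgraph. Hence whp every ball has at most one cycle.

Condition on a graph $G$ with these properties. The non-light entries outside column $b_*$ are independent. Each is moderate with probability at most
$$p=mT/n\le n^{-1/(d+1)-\eta+o(1)}.$$

Fix a ball with column set $X$. Call a row *suspicious* if it is moderate on at least $d+1$ columns of $X$ and is not light on at least one of those columns. At most $2T|X|$ rows have a light entry in $X$. So the probabilities that the various rows are suspicious sum to at most
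$$n(|X|p)^{d+1}+2T|X|\cdot|X|p\le n^{-\eta}.$$
Let $K_0=\lceil3/\eta\rceil$. By independence of the rows, there are $K_0$ or more suspicious rows with probability at most $n^{-3}$. The probability that some row has $K_0$ or more moderate, non-light entries in $X$ is at most $n(|X|p)^{K_0}\le n^{-2}$. Whp neither event occurs for any of the $n$ balls.

Now take a path with at most $R$ rows, and the ball around one of those rows. The ball contains every defective column within distance 3 of a row of the path. It also contains the 4-cycle or the set of columns that witnesses each such defect. There are therefore at most $K_0^2+2$ such defective columns.

Each such column $b$ is within distance 3 of at most 42 rows of the path. To see this, delete one edge of the ball's cycle, if there is one, to obtain a tree. The path splits into at most two paths of that tree. A row of the path within distance 3 of $b$ is within tree distance 3 of $b$ or of an endpoint of the deleted edge. A path in a tree has at most 7 vertices within distance 3 of a given vertex, which gives the bound $2\cdot3\cdot7=42$.

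Hence a path with at most $R$ rows has at most $D=42(K_0^2+2)$ rows that are not clean. A path with $k$ rows splits into at most $1+k/R$ such paths. □
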